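# The balanced minimum evolution problem on independent random distances: the optimum and the gap of the entropy bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal value of the *Balanced Minimum Evolution Problem* (BMEP) when the distances are independent copies of a nonnegative random variable $X$ with finite mean and $\Pr(X\le x)\sim cx^a$ as $x\to0$. For $X$ uniform on $[0,1]$, the value is with high probability
$$(1+o(1))\,\frac{n\sqrt{\log_2 n}}{2e}\;2^{-\sqrt{2\log_2 n}}.$$
For every such $X$, a quadratic-time algorithm is asymptotically optimal, while the known cross-entropy lower bounds miss the optimum by a factor of at least $n^{1/a-o(1)}$. We introduce a family of lower bounds that is valid on all instances. On these random instances, for every fixed $\delta>0$, it comes within a factor $n^\delta$ of the optimum in polynomial time and within a factor $1-\delta$ in quasi-polynomial time.

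*Keywords:* Balanced minimum evolution; Probabilistic analysis; Cross-entropy; Lower bounds

## 1. Introduction

Let $\Gamma=\{1,\dots,n\}$ be a set of *taxa* and $\mathbf D=(d_{ij})$ a symmetric matrix of nonnegative distances between them. A *phylogeny* of $\Gamma$ is a tree whose leaves are the taxa and whose internal vertices have degree three. Let $\sigma_{ij}$ be the number of internal vertices on the path from $i$ to $j$. The *Balanced Minimum Evolution Problem* (BMEP) asks for the minimum $L^*$, over all phylogenies $T$, of the length
$$L(T)=\sum_{i<j}2^{-\sigma_{ij}}d_{ij}.\tag{1}$$

Unless $\mathcal P=\mathcal{NP}$, the BMEP cannot be approximated in polynomial time within $C^n$, for some $C>1$ [11]. Approximation guarantees are known for metric instances [11] and for distances confined to an interval [5].

The problem originates with Pauplin [16] and Desper and Gascuel [9], and is surveyed in [2]. Its exact solution depends on good lower bounds, which have been sought through linear, convex and semidefinite relaxations [4,6,7,15,18]. Catanzaro, Frohn and Pesenti [3] recast the BMEP as cross-entropy minimization. They obtained a family of bounds by solving one Huffman-type coding problem per taxon, and showed that it is tight on certain special matrices. This raises the question of how close such bounds come to the optimum on a typical matrix, and of what the optimum of a typical matrix is.

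For independent random costs, the optimal value is classical for spanning trees [12], assignments [1] and tours [19]. The probabilistic studies of the BMEP known to us concern a small number of taxa or the recovery of a given tree from noisy distances [10,13,20]. We are not aware of any earlier determination of even the order of magnitude of $L^*$.

This article answers both questions under the following assumption.

**(A)** The $d_{ij}$, $i<j$, are independent copies of a random variable $X\ge0$ with $\mathbb EX<\infty$ and $\Pr(X\le x)\sim cx^a$ as $x\to0$, where $a,c>0$ are fixed.

Throughout, $\log$ is in base two. Put $\kappa=\big(c\int_0^\infty y^ae^{-y}dy\big)^{1/a}$ and
$$\ell_n=\frac{n\sqrt{a\log n}}{2e\kappa}\;2^{-\sqrt{(2/a)\log n}}.\tag{2}$$
The uniform distribution on $[0,1]$ and the standard exponential distribution both have $a=\kappa=1$. Under (A), the following hold with high probability.

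- The optimum is $(1+o(1))\ell_n$. A greedy algorithm attains this value in $O(n^2)$ time, and every phylogeny that attains it has $o(n)$ cherries (Theorem 1).
- The bounds of [3], even with the best scaling and multipliers, are at most $n^{-1/a+o(1)}L^*$. So is a linear relaxation with the Kraft, entropy and cut constraints and all valid linear inequalities on path-lengths (Theorem 2). For uniform distances these bounds are $O(\log^2n)$, whereas $L^*=n^{1-o(1)}$.
- Bounds that examine blocks of taxa recover the optimum within $n^\delta$ in polynomial time and within $1-\delta$ in quasi-polynomial time, for every fixed $\delta>0$ (Theorem 3).

The exponent in (2) has an information-theoretic reading. Choosing the next taxon of a tree among $n$ candidates supplies $\log n$ bits. Making its contributions to (1) with the preceding $k$ taxa all of order $2^{-k}$ consumes about $a(1+2+\dots+k)$ bits. The two balance at $k=\sqrt{(2/a)\log n}$. The main combinatorial step, Proposition 1, shows that no tree shape is appreciably cheaper in this sense than the caterpillar. The results are asymptotic, and we make no claim about the sizes that exact solvers currently reach.

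## 2. Notation and background

Write $p_{ij}=2^{-\sigma_{ij}}$. Every phylogeny satisfies Kraft's equalities, the entropy equation and the cut inequalities [3,6,7]:
$$\sum_{j\ne i}p_{ij}=1\quad(i\in\Gamma),\qquad \sum_{i<j}\sigma_{ij}p_{ij}=\frac{3n-6}{2},\qquad \sum_{i\in S,\,j\notin S}p_{ij}\ge1\quad(\emptyset\ne S\subsetneq\Gamma).\tag{3}$$
By Kraft's equalities, adding $u_i+u_j$ to every $d_{ij}$ adds $\sum_iu_i$ to every length. Our results therefore also describe, for example, the excess $L^*-n/2$ of a random metric with entries uniform on $[1,2]$.

A *cherry* is a pair of leaves with a common neighbor, called the vertex of the cherry. The *caterpillar* on an ordering $x_1,\dots,x_n$ of $\Gamma$ is the phylogeny with
$$\sigma_{x_ux_t}=t-u+1-[u=1]-[t=n]\qquad(u<t),\tag{4}$$
where a bracket equals 1 if its condition holds and 0 otherwise.

A *fragment* is a tree with internal vertices of degree three, each leaf of which is either a taxon or an unlabeled *blank*. No taxon may appear twice. We write $|A|$ for the number of taxa in a fragment $A$, and define $L(A)$ by (1), summing over pairs of these taxa. There are $(2s-5)!!\le2^ss!$ phylogenies on $s$ leaves. Hence the number of fragments with $s$ taxa and at most $h$ blanks is at most
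$$(h+1)\binom ns2^{s+h}(s+h)!\le(h+1)(2s+2h)^h(2n)^s.\tag{5}$$
For fixed $h$ and large $s$, this is at most $(4n)^s$.

An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. Constants may depend on the law of $X$. Multiplying $X$ by $\kappa$, we assume in all proofs that $\kappa=1$. Define
$$\Lambda(z)=-\log\mathbb Ee^{-zX},\qquad\chi(z)=2\Lambda(z/2)-\Lambda(z).$$
The function $\Lambda$ is increasing and concave, with $\Lambda(0)=0$, so $\chi\ge0$. Jensen's inequality gives $\Lambda(z)=O(z)$. Moreover,
$$\mathbb Ee^{-zX}=\int_0^\infty e^{-y}\Pr(X\le y/z)\,dy\sim z^{-a}$$
by dominated convergence. Thus, as $z\to\infty$,
$$\Lambda(z)=a\log z+o(1),\qquad\chi(z)=a(\log z-2)+o(1).\tag{6}$$

Finally, put
$$k=\sqrt{(2/a)\log n},\qquad\lambda=e\,2^{k+3/2},\qquad v=ak/\lambda,$$
so that $\ell_n=nv$.

## 3. On an extremal property of caterpillars

For a fragment $A$ and a real number $K$, define
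$$\Psi_K(A)=\sum_{i<j}\Lambda(2^{K-\sigma_{ij}})=-\log\mathbb E\exp\big(-2^KL(A)\big),\tag{7}$$
where the sum runs over pairs of taxa of $A$. The entropy in (3) is the same for all phylogenies, but $\Psi_K$ depends strongly on the shape.

On a long caterpillar, its value per taxon is governed by the sum
$$\sum_{s=2}^W\Lambda(2^{K-s})=a\Big(\frac{K^2}2-\frac{3K}2\Big)+o(K)\qquad(K\to\infty,\ W\ge K).\tag{8}$$
Equation (8) holds because $\Lambda(2^u)-a\max\{u,0\}$ is bounded, tends to 0 as $u\to\infty$, and is $O(2^u)$ for $u\le0$.

We show that no large tree does better in either of the two leading terms. The second term matters, since it determines the constant in (2).

**Proposition 1.** *Fix an integer $h\ge0$ and $\varepsilon\in(0,1/2)$. For all sufficiently large $K$, every fragment $A$ with $m$ taxa and at most $h$ blanks satisfies*
$$\Psi_K(A)\ge am\Big(\frac{K^2}2-\frac{3K}2-(h+1)\varepsilon K\Big)-K^{8/\varepsilon}.\tag{9}$$
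*If $h=0$ and $A$ has $b$ cherries, then $aKb/2$ may be added to the right-hand side.*

**Proof.** To *contract* a cherry is to delete its two leaves, so that its vertex becomes a leaf. The new leaf receives one of the taxa of the cherry if there is one, and is blank otherwise.

Contracting a cherry that contains a blank lowers the number of blanks by one and keeps all taxa. It increases $\Psi_K$ by at most $C_0m$, where $C_0=\sup_z(\Lambda(2z)-\Lambda(z))$ is finite by (6).

Now consider a cherry of two taxa $x,y$. For every other taxon $j$, put $s_j=\sigma_{xj}-1$. Contraction decreases $\Psi_K$ by the *gain*
$$G=\Lambda(2^{K-1})+\sum_j\chi(2^{K-s_j}),\tag{10}$$
all of whose terms are nonnegative. Put $r=\lceil3\log K\rceil$. By (6), there is $\eta=\eta(K)\to0$ such that
$$\Lambda(2^{K-1})\ge a(K-1-\eta),\qquad\chi(2^{K-s})\ge a(K-s-2-\eta)\quad\text{for }s\le K-r.\tag{11}$$
Call the cherry *crowded* if $s_j\le K-r$ for at least $K^2$ taxa $j$. A crowded cherry has $G\ge aK^2$.

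We contract cherries as long as at least $K^2+2$ taxa remain. We give priority to cherries that contain a blank, and then to crowded cherries. Suppose that neither kind is present.

*The end of a longest path.* Take a longest path and root the tree at one of its ends. The other end $x$ belongs to a cherry $\{x,y\}$. Let $v_0$ be the vertex of this cherry, and let $v_1,v_2,\dots$ be the following internal vertices of the path. There are more than $K-r$ of these, since otherwise the cherry would be crowded.

Let $X_t$ be the subtree that hangs from $v_t$ off the path. Since the path is longest, the subtree rooted at $v_t$ has height $t+1$. A taxon $j$ lying $d$ levels below the root of $X_t$ has $s_j=t+d$. Put
$$q=\lfloor K\rfloor-4r,\qquad q_0=\lfloor(1-\varepsilon)K\rfloor\le q,$$
and let $U$ and $U_0$ be the subtrees rooted at $v_q$ and $v_{q_0}$.

The subtree of any internal vertex $w$ of $U$ contains a cherry, which consists of two taxa and is not crowded. Relative to this cherry, any other taxon $j$ within $d$ levels below $w$ has $s_j\le\operatorname{height}(w)+d$. Therefore:

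(∗) If $\operatorname{height}(w)+d\le K-r$, then fewer than $2K^2$ leaves lie within $d$ levels below $w$.

We draw two consequences.

(i) *Every vertex of $U$ has a leaf at most $r$ levels below it.* Otherwise, take a lowest vertex $w$ without one. It has $2^r\ge K^3$ descendants exactly $r$ levels below it, and each of them has a leaf within $r$ further levels. This contradicts (∗) with $d=2r$.

(ii) *The subtree $U_0$ has at most $K^{7/\varepsilon}$ leaves.* Put $d_0=\lfloor\varepsilon K/2\rfloor$ and let $w$ be an internal vertex of $U_0$. Consider the vertices exactly $d_0$ levels below $w$, together with the leaves fewer than $d_0$ levels below $w$. By (i), they give distinct leaves within $d_0+r$ levels below $w$. By (∗), there are fewer than $2K^2$ of them. Applying this at most $3/\varepsilon$ times from the top of $U_0$ bounds its number of leaves by $(2K^2)^{3/\varepsilon}\le K^{7/\varepsilon}$.

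If $U_0$ contains a blank, we contract all of $U_0$ to a single taxon, one cherry at a time. This removes a blank, so it happens at most $h$ times. For these contractions we use only that gains are nonnegative.

*The gain when $U_0$ has no blank.* In this case we contract $\{x,y\}$. Let $t\le q$ be such that $X_t$ has no blank. If $X_t$ is a single leaf, it contributes at least $a(K-t-2-\eta)$ to (10). Otherwise, by (i), it has two taxa within $r+1$ levels of its root. They contribute at least
$$2a(K-t-r-3-\eta)=a(K-t-2-\eta)+a(K-t-2r-4-\eta).\tag{12}$$
The last term is nonnegative, and it is at least $aK/2$ when $t=1$.

At most $h$ of the subtrees $X_t$ contain a blank. Each of them has $t>q_0$, so omitting it loses at most $a\varepsilon K$. Since
$$K-1+\sum_{t=1}^q(K-t-2)=\frac{K^2}2-\frac{3K}2-O(r^2),$$
we obtain
$$G\ge g:=a\Big(\frac{K^2}2-\frac{3K}2-h\varepsilon K-o(K)\Big).$$

*Summation.* A crowded cherry also has $G\ge g$. Thus at least $m-K^2-2-hK^{7/\varepsilon}$ contractions have gain at least $g$. The final fragment has $\Psi_K\ge0$, so
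$$\Psi_K(A)\ge(m-K^2-2-hK^{7/\varepsilon})\,g-hC_0m.$$
For large $K$, this implies (9).

Finally, let $h=0$. A contraction lowers the number of cherries by at most one. If it does lower it, then either the cherry is crowded or $X_1$ is not a leaf. In both cases $G\ge g+aK/2$. At most $K^2$ cherries remain at the end, so we may add $aK(b-K^2)/2$ to the last display. The term $aK^3/2$ is absorbed in $K^{8/\varepsilon}$. $\square$

## 4. The optimum of the random BMEP

In this section we prove matching lower and upper estimates for $L^*$. The lower estimate is a first-moment argument. We state it for fragments because Section 6 needs that form.

**Proposition 2.** *Assume (A), and fix $h\ge0$ and $\varepsilon\in(0,1/2)$. W.h.p., every fragment $A$ with at most $h$ blanks and $|A|\ge(\log n)^{8/\varepsilon}$ satisfies*
$$L(A)\ge\big(1-(h+1)\varepsilon\big)\,v\,|A|.$$
*If $h=0$ and $A$ has $b$ cherries, then $vb/3$ may be added to the right-hand side.*

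**Proof.** Let $K=\log\lambda=k+3/2+\log e$ and $s=|A|$. By (7) and Markov's inequality,
$$\Pr(\lambda L(A)<y)\le e^y2^{-\Psi_K(A)}.$$
For $y=(\ln2)(\Psi_K(A)-s\log(8n))$, the right-hand side is $(8n)^{-s}$. By (5), the union bound over all fragments in question is at most $\sum_{s\ge(\log n)^{8/\varepsilon}}2^{-s}=o(1)$. Hence, w.h.p., all of them satisfy
$$\lambda L(A)\ge(\ln2)\big(\Psi_K(A)-s\log(8n)\big).$$

We have $K^{8/\varepsilon}\le s$ for large $n$, and
$$a(K^2/2-3K/2)=\log n+ak\log e+O(1).$$
Proposition 1 therefore gives
$$\lambda L(A)/s\ge ak-(\ln2)\,a(h+1)\varepsilon K-O(1),$$
with the additional term $(\ln2)aKb/(2s)$ if $h=0$. The claims follow from $K/k\to1$, $2/3<\ln2<1$ and $v=ak/\lambda$. $\square$

For the upper estimate, put $W=\lceil2\log n\rceil$. Let $Y=\sum_{s=2}^W2^{-s}Z_s$, where the $Z_s$ are independent copies of $X$. The next proof is the usual exponential change of measure from large deviations theory [8].

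**Proposition 3.** *Assume (A). For every fixed $y>0$,*
$$\Pr(Y\le yv)\ge n^{-1}y^{ak}e^{-o(k)}.$$

**Proof.** Put $Z=Y/v$. For fixed $t>0$, equation (8) with $K=\log(t\lambda)$ gives
$$\mathbb Ee^{-takZ}=n^{-1}(et)^{-ak}e^{o(k)}.\tag{13}$$
Let $Q$ be the probability measure with density proportional to $e^{-akZ/y}$. By (13), for fixed $u>-1$,
$$\mathbb E_Qe^{-uakZ/y}=(1+u)^{-ak}e^{o(k)}.$$
Markov's inequality, with small $u$ of either sign, shows that $Q(|Z/y-1|\le\eta)\to1$ for every $\eta>0$. Changing back to the original measure,
$$\Pr\big(Z\le(1+\eta)y\big)\ge(1-o(1))\,e^{ak(1-\eta)}\,\mathbb Ee^{-akZ/y}=n^{-1}y^{ak}e^{-\eta ak-o(k)}.$$
Replace $y$ by $y/(1+\eta)$ and let $\eta\to0$. $\square$

Consider the following *greedy algorithm*. For $t=1,\dots,n$, let $x_t$ be an unused taxon $j\equiv t\pmod W$ that minimizes the score
$$\sum_{s=2}^{\min\{W,t\}}2^{-s}d_{x_{t-s+1},\,j}.$$
Return the caterpillar $T_G$ on $x_1,\dots,x_n$.

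Step $t$ has $m_t=\lfloor(n-t)/W\rfloor+1$ candidates, so the algorithm performs $O(n^2)$ arithmetic operations. The construction is a weighted relative of embedding a power of a Hamilton cycle in a random graph (see [17]).

**Theorem 1.** *Assume (A) and fix $\delta\in(0,1)$. W.h.p.,*
$$(1-\delta)\ell_n\le L^*\le L(T_G)\le(1+\delta)\ell_n.$$
*Moreover, w.h.p. every phylogeny with $b$ cherries has length at least $(1-\delta+b/(3n))\ell_n$.*

**Proof.** Both lower estimates are Proposition 2 with $h=0$ and $\varepsilon=\delta/2$. It remains to bound $L(T_G)$.

Step $t$ reads the entries $d_{x_u,j}$ with $t-W<u<t$ and $j$ a candidate. None of them has been read before. Indeed, $j$ is still unused, so an earlier reading would have occurred at a step $t'$ with $u<t'<t$ and $t'\equiv t\pmod W$, which is impossible. Different candidates also use different entries. Thus, for $t\ge W$ and given the past, the scores are $m_t$ independent copies of $Y$.

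Let $Y_t$ be the score of $x_t$. For every $t$ we have $\mathbb EY_t\le\mathbb EX$. By (4),
$$L(T_G)\le\sum_{t=1}^nY_t+3\sum_{t\le W\text{ or }t=n}Y_t+2^{1-W}\sum_{i<j}d_{ij}.$$
The last two terms have expectation $O(\log n)=o(nv)$. We divide the steps in the first sum into three groups.

1. Suppose $t>W$ and $n-t\ge n/\log n$. Then $m_t\ge n/(3\log^2n)$. By Proposition 3,
$$\Pr\big(Y_t>(1+\delta/2)v\big)\le\exp\Big(-\frac{(1+\delta/2)^{ak}e^{-o(k)}}{3\log^2n}\Big)=o(1/n).$$
W.h.p., these steps contribute at most $(1+\delta/2)nv$.

2. Suppose $Wn2^{-3k}\le n-t<n/\log n$. Then $m_t\ge n2^{-3k}$. Proposition 3 with $y=2^{4/a}$ gives
$$\Pr(Y_t>2^{4/a}v)\le\exp(-2^{k-o(k)})=o(1/n).$$
W.h.p., these steps contribute $O(nv/\log n)$.

3. There are $O(W+Wn2^{-3k})=o(nv)$ remaining steps, and their expected contribution is $o(nv)$.

Markov's inequality, applied to the terms of expectation $o(nv)$, completes the proof. $\square$

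In particular, w.h.p. every phylogeny of length at most $(1+\delta)L^*$ has at most $12\delta n$ cherries. Under (A), therefore, the BME criterion selects caterpillar-like shapes, although the data come from no tree.

## 5. On the gap of the entropy bounds

Let $\Theta_i$ be the set of vectors $(\sigma_{ij})_{j\ne i}$ of positive integers that satisfy Kraft's equality. For $\alpha\ge0$ and $u\in\mathbb R^n$, put
$$LB(\alpha,u)=\frac12\sum_{i\in\Gamma}\min_{\sigma_i\in\Theta_i}\sum_{j\ne i}\frac{d_{ij}-u_i-u_j-\alpha\sigma_{ij}}{2^{\sigma_{ij}}}+\alpha\,\frac{3n-6}2+\sum_{i\in\Gamma}u_i.\tag{14}$$
The bounds of [3] are obtained by taking $\alpha\in[0,1]$ and $u_i=\log\pi_i$, where the $\pi_i$ are the Sinkhorn scaling factors of the matrix with off-diagonal entries $2^{-d_{ij}}$ and zero diagonal. Formula (14) also covers every change of the unit in which $\mathbf D$ is measured.

We also consider a linear relaxation modeled on the path-length formulations in [4] and [7, Section 2.4]. Its variables are $x^s_{ij}\ge0$, for $i<j$ and $1\le s\le n-2$, with $\sum_sx_{ij}^s=1$. It minimizes $\sum_{i<j}p_{ij}d_{ij}$, where $p_{ij}=\sum_s2^{-s}x_{ij}^s$, subject to:

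- the constraints (3), with $\sigma_{ij}p_{ij}$ replaced by $\sum_ss2^{-s}x^s_{ij}$;
- the requirement that the matrix $(\sum_ssx_{ij}^s)$ lie in the convex hull of the matrices $(\sigma_{ij})$ of all phylogenies.

Let $LP$ be its value. The second requirement includes every valid linear inequality on path-lengths.

**Theorem 2.** *Assume (A). W.h.p., both $\sup_{\alpha\ge0,\,u}LB(\alpha,u)$ and $LP$ are*
$$O\big(n^{1-1/a}(\log n)^{2/a}\big).$$
*Hence both are at most $n^{-1/a+o(1)}L^*$.*

**Proof.** Put $N=\lceil(3+1/a)\log n\rceil$. Choose $\xi=O((\log^2n/n)^{1/a})$ such that $\Pr(X\le\xi)\ge4N(\ln n)/n$. Color each pair with $d_{ij}\le\xi$ independently and uniformly with one of $2N$ colors.

Each color class is a binomial random graph with edge probability at least $2(\ln n)/n$. Such a graph is Hamiltonian with probability $1-o(1)$ [14]. By Markov's inequality, w.h.p. at least $N$ classes are Hamiltonian. We thus have $N$ edge-disjoint Hamilton cycles all of whose distances are at most $\xi$. Also, w.h.p., $\sum_{i<j}d_{ij}\le n^3$.

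*The bounds (14).* Orient the cycles to obtain permutations $\varphi_1,\dots,\varphi_N$ of $\Gamma$. The unused ordered pairs of distinct taxa form a regular bipartite graph. By König's theorem, they split into permutations $\varphi_{N+1},\dots,\varphi_{n-1}$. Let
$$(s_1,\dots,s_{n-1})=(3,3,3,3,3,3,3,\,4,5,\dots,n-7,\,n-6,\,n-6).$$
Then $\sum_t2^{-s_t}=1$ and $\sum_ts_t2^{-s_t}\ge3$.

In the $i$th minimum of (14), substitute $\sigma_{i,\varphi_t(i)}=s_t$. The resulting weights have all row and column sums equal to one, so the terms in $u$ cancel. The terms in $\alpha$ have nonpositive sum. Consequently, for all $\alpha\ge0$ and $u$,
$$LB(\alpha,u)\le\frac12\sum_i\sum_t2^{-s_t}d_{i,\varphi_t(i)}\le\frac{n\xi}2+2^{4-N}n^3=O(n\xi).$$

*The linear relaxation.* Average the matrix $(\sigma_{ij})$ over all caterpillars. By (4), the average has a constant off-diagonal entry $\bar\sigma=n/3+O(1)$. We construct a feasible point with $\sum_ssx^s_{ij}=\bar\sigma$ for every pair.

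Let $H$ be the union of 20 of the cycles, so that $H$ is 40-regular. For pairs outside $H$, place mass on $\lfloor\bar\sigma\rfloor$ and $\lceil\bar\sigma\rceil$ so that the mean is $\bar\sigma$. For pairs in $H$, place masses $y_1,y_2,y_3,y_4$ on $s=2,4,\lfloor n/4\rfloor,\lfloor n/2\rfloor$.

Total mass, mean, Kraft's equality and the entropy equation give four linear equations in these masses. After dividing the second by $n$ and the fourth by $n/2$, the system converges to
$$y_1+y_2+y_3+y_4=1,\qquad\tfrac14y_3+\tfrac12y_4=\tfrac13,\qquad10y_1+\tfrac52y_2=1,\qquad20y_1+10y_2=3.$$
This limit has the unique solution $(\frac1{20},\frac15,\frac16,\frac7{12})$. Hence the exact system has a positive solution for large $n$.

The weights $p_{ij}$ take one value $p'$ on $H$ and a smaller value $p''\le2^{-n/4}$ off $H$, with $40p'+(n-41)p''=1$. Every cut contains at least 40 edges of $H$ and at least $n-1$ pairs. Its weight is therefore at least
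$$40(p'-p'')+(n-1)p''=1.$$
The point is feasible, and its value is at most $n\xi/2+2^{-n/4}n^3=O(n\xi)$.

The last assertion follows from $L^*=n^{1-o(1)}$. $\square$

By concavity of $-p\log p$, the weights just constructed also satisfy $-\sum_{i<j}p_{ij}\log p_{ij}\ge(3n-6)/2$. The theorem therefore applies as well to the convex relaxation formed by this inequality, Kraft's equalities and the cut inequalities, which is the core of the model in [7]. It does not cover further inequalities on the weights, cuts generated by a solver, or the relaxations of [15,18].

## 6. On a family of asymptotically tight lower bounds

In the proof of Theorem 2, each taxon has a few very close neighbors, but these neighbors need not be close to one another. A phylogeny cannot exploit such a configuration. This suggests evaluating blocks of taxa jointly.

For integers $3\le m\le n$ and $h\ge1$, define
$$\rho(m,h)=\min\Big\{\frac{L(A)}{|A|}:A\text{ is a fragment with }m\le|A|\le2m\text{ and at most }h\text{ blanks}\Big\}$$
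and
$$B(m,h)=\Big(n-m-\frac{4n}h\Big)\,\rho(m,h).$$

**Proposition 4.** *For every nonnegative distance matrix, $B(m,h)\le L^*$. For fixed $h$, the value $B(m,h)$ can be computed with $n^{O(m)}$ arithmetic operations.*

**Proof.** Root a phylogeny $T$ at one of its taxa and split it from the bottom up, in the standard way. While some internal vertex has at least $m$ taxa below it, take a lowest such vertex. Cut the edge above it and put a blank on each side of the cut.

Each detached fragment has between $m$ and $2m-2$ taxa, and at most $m$ taxa remain at the end. There are at most $n/m$ cuts, hence at most $2n/m$ blanks. At most $2n/(mh)$ fragments have more than $h$ blanks, and together they contain at most $4n/h$ taxa.

The other detached fragments therefore contain at least $n-m-4n/h$ taxa. Two taxa in the same fragment have the same value $\sigma_{ij}$ there as in $T$. Summing the lengths of these fragments gives $L(T)\ge B(m,h)$.

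The running time follows from (5) by enumeration. $\square$

**Theorem 3.** *Assume (A).*

1. *For every fixed $m\ge3$, w.h.p.*
$$B(m,8)=\Omega\big(n^{1-2/(a(m-1))}/\log n\big).$$
*Thus, for every $\delta>0$, a member of the family that is computable in polynomial time is w.h.p. at least $n^{-\delta}L^*$.*

2. *For every $\delta\in(0,1)$ there are constants $h$ and $C$ such that, with $m=\lceil(\log n)^C\rceil$, w.h.p.*
$$B(m,h)\ge(1-\delta)L^*.$$
*This bound is computable in quasi-polynomial time.*

**Proof.** For the first part, put $\xi=n^{-2/(a(m-1))}/\log n$. The probability that some $m$ taxa have all their mutual distances at most $\xi$ is at most
$$n^m\Pr(X\le\xi)^{m(m-1)/2}=o(1).$$
Hence, w.h.p., every fragment in the definition of $\rho(m,8)$ contains a pair at distance greater than $\xi$. The fragment has at most $2m+6$ internal vertices, so this pair has weight at least $2^{-2m-6}$. It follows that $B(m,8)=\Omega(n\xi)$. Since $L^*\le n$ w.h.p. by Theorem 1, it suffices to take $m$ with $2/(a(m-1))<\delta$.

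For the second part, take
$$h=\lceil8/\delta\rceil,\qquad\varepsilon=\frac{\delta}{4(h+1)},\qquad C=\frac8\varepsilon.$$
Proposition 2 gives $\rho(m,h)\ge(1-\delta/4)v$ w.h.p. Therefore
$$B(m,h)\ge(1-\delta/2-o(1))(1-\delta/4)\,\ell_n\ge(1-3\delta/4-o(1))\,\ell_n.$$
The claim follows from Theorem 1, and the running time from Proposition 4. $\square$

Under (A), a nearly optimal phylogeny can thus be found in quadratic time, and its near-optimality can be certified in quasi-polynomial time. We leave open whether some polynomial-time lower bound, valid on all instances, comes within a constant factor of $L^*$ on these random matrices.
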